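\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\St}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence of Large-Stepsize SGD for the Cross-entropy Loss\\ via Mixtures of Perceptron Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers are routinely trained with stepsizes too large for the descent lemma. Emmanouilidis, MacDonald, Tarmoun and Vidal proved that, on separable multiclass data, minibatch SGD for the cross-entropy loss still converges at a best-iterate rate $\tilde{\mathcal O}(1/t)$ with every stepsize. We give a proof of their theorem that needs no auxiliary lemma. An SGD step is a convex combination of perceptron steps, one for each sample and label. We estimate each of these separately, using $\ln z\le z-1$, and average afterwards. This single estimate replaces the gradient and variance lemmas, the splitting of the comparator, and the appeal to convexity of the loss. The resulting bound holds for every sequence of minibatches and is slightly smaller than the original one. The same estimate covers two-layer networks and yields the entrance and return times for the stable regime.
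\end{abstract}

\section{Introduction}

The learning rates that work well in machine learning are often much larger than those that guarantee a decrease of the loss at each step. Training then oscillates but makes progress in the long run, a behavior known as the Edge of Stability (EoS) \citep{cohen}.

For separable logistic regression, \citet{wu} showed that gradient descent (GD) with any constant stepsize passes through two phases:
\begin{enumerate}[leftmargin=*]
\item an \emph{EoS phase}, in which the loss may oscillate while its running average is $\tilde{\mathcal O}(1/t)$;
\item a \emph{stable phase}, in which the loss decreases monotonically.
\end{enumerate}
They also treated online stochastic gradient descent (SGD) with two classes. \citet{source} extended the theory to minibatch SGD with $K$ classes. Their main convergence result, Theorem~2.2 of that paper, states that for margin $\gamma$, any stepsize $\eta>0$, any batch size $b\ge1$ and $W_0=0$,
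\begin{equation}
\min_{0\le k<t}\E[L(W_k)]\le\frac{K-1+\ln^2(\gamma^2\eta t)+\eta^2(1+1/b)^2}{\gamma^2\eta t}.
\label{eq:source}
\end{equation}

The simplest route to such a bound that we know is the split-comparator argument of \citet{wu}. It introduces a second potential, the probability mass on the wrong labels, and compares both the norm of the gradient and its alignment with the separator to this potential. It then splits a comparator into two parts. One part makes these two estimates cancel. The other is handled by convexity, together with a bound on its loss. The proof of \eqref{eq:source} follows this route and adds a variance estimate. All of these steps concern the gradient after it has been summed over the labels, which suggests a question:
\begin{center}
\textit{Does the analysis become simpler if we treat one label at a time?}
\end{center}

We show that it does. Our contributions are the following.
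\begin{enumerate}[leftmargin=*,label=$\star$]
\item For the EoS regime, we derive \eqref{eq:source} from one inequality about a single perceptron step. The factor $(1+1/b)^2$ disappears. The whole proof is Appendix~\ref{app:eos}, and it relies on no other result.
\item For two-layer networks, we obtain the corresponding theorem of \citet{source} from the same inequality, without introducing a linearized loss.
\item For the stable regime, we obtain the entrance and return times from one estimate. The factor $K+\eta^2(1+1/b)^2$ in the return time improves to $\sqrt K+\eta$.
\end{enumerate}

We keep two ingredients of earlier proofs. Telescoping the squared distance to a scaled separator is classical \citep{duda}, and the scale we use is that of \citet{wu}. The view of the softmax update as a soft perceptron is also well known, and was recently used for large stepsizes by \citet{musat}. Our contribution is the one-step estimate. Appendix~\ref{app:related} gives further credit.

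\section{SGD for Cross-entropy Loss}

Let $(x_i,y_i)\in\R^d\times[K]$, $i\in[n]$, be the data, with $K\ge2$. A matrix $W\in\R^{d\times K}$ gives logits $f(W;x)=W^\top x$. The losses of a sample, of the dataset and of a minibatch $\B$ of $b$ indices are
\[
\ell_i(W)=-\ln\operatorname{softmax}(f(W;x_i))_{y_i},\qquad
L=\frac1n\sum_{i=1}^n\ell_i,\qquad
L_{\B}=\frac1b\sum_{i\in\B}\ell_i .
\]
Starting from a fixed $W_0$, the algorithm iterates
\begin{equation}
W_{k+1}=W_k-\eta\nabla L_{\B_k}(W_k).
\tag{SGD}\label{SGD}
\end{equation}
Each $\B_k$ is drawn uniformly, with or without replacement, and independently of the history $\F_k=\sigma(\B_0,\dots,\B_{k-1})$. Matrices carry the Frobenius norm and inner product, and $e_j$ is the $j$th basis vector of $\R^K$.

\subsection{Blanket Assumptions}

Our hypotheses are those of \citet{source}.

\begin{assumption}[Separable data]\label{as:sep}
All inputs have $\|x_i\|\le1$. For some $\gamma>0$ and some $W_*$ with $\|W_*\|=1$, we have $(W_*^\top x_i)_{y_i}-(W_*^\top x_i)_j\ge\gamma$ whenever $i\in[n]$ and $j\ne y_i$.
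\end{assumption}

\subsection{Convergence Guarantees}

Write $\omega=\eta+\gamma\|W_0\|$, so that $\omega=\eta$ for the zero initialization.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:sep}, take any $\eta>0$, $b\ge1$ and $t\ge1$, and set $T=\gamma^2\eta t$. For every sequence of minibatches, \eqref{SGD} satisfies
\begin{equation}
\frac1t\sum_{k=0}^{t-1}L_{\B_k}(W_k)\le\frac{K-1+\frac12(\omega+|\ln T|)^2}{T}.
\label{eq:path}
\end{equation}
The same bound holds for $\min_{0\le k<t}\E[L(W_k)]$. In particular, if $W_0=0$, then
\begin{equation}
\min_{0\le k<t}\E[L(W_k)]\le\frac{K-1+\ln^2(\gamma^2\eta t)+\eta^2}{\gamma^2\eta t}.
\label{eq:main}
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} implies \eqref{eq:source} for all values of the parameters, including $\gamma^2\eta t<1$.

\subsection{Perceptron Steps in Stochastic Optimization}

When the multiclass perceptron predicts label $j$ on a sample $(x,y)$, it moves from $W$ to $W+\eta A_j$, where $A_j=x(e_y-e_j)^\top$. A gradient step on that sample is the mean of these moves when $j$ is drawn from $p=\operatorname{softmax}(W^\top x)$. To control a convex function of the iterate, it therefore suffices to control it after each move.

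For a single move with $j\ne y$, no lemma is needed. The bounds $\|A_j\|^2\le2$ and $\ip{W_*}{A_j}\ge\gamma$ are Assumption~\ref{as:sep} restated. The remaining quantity is a difference of logits,
\[
\ip W{A_j}=\ln p_y-\ln p_j ,
\]
and its first term is already the negative of the loss. Table~\ref{tab:compare} shows what this saves.

\begin{table}[h]
\centering\small
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Task & Split-comparator proof & Proof in Appendix~\ref{app:eos}\\
\midrule
Size of the step & Bound the gradient norm by a second potential & The hypothesis $\|x\|\le1$\\
Progress along $W_*$ & Bound the alignment by that potential, and split the comparator to cancel it & The margin hypothesis\\
Producing the loss & Use convexity of log-sum-exp, then bound the loss of the comparator & $\ln z\le z-1$\\
Minibatches & Bound the variance, or average over the realized batch & One application of Jensen's inequality for samples and labels together\\
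\bottomrule
\end{tabularx}
\caption{The one-step estimate in the two proofs. Both then telescope a squared distance.}
\label{tab:compare}
\end{table}

\subsection{The Stable Regime}

The rest of the paper applies the same decomposition to the companion results of \citet{source}. None of it is needed for Theorem~\ref{thm:main}. Their stable set is $\St=\{W:L(W)\le\tilde L\}$, where
\[
\tilde L=\min\Big\{\frac1{16\eta\rho},\ \frac1{\sqrt2\,n\eta},\ \frac1n\Big\},
\qquad \rho=1+\frac{2n}{b\min\{\gamma^2,1\}} .
\]
For $s\ge0$ and $\delta\in(0,1)$, define
\begin{equation}
\tau(s,\delta)=\frac1{\gamma^2\eta\delta\tilde L}\Big(6\sqrt{K-1}+8\omega+8\ln\frac{8(1+\gamma^2\eta s)}{\delta\tilde L}\Big).
\label{eq:tau}
\end{equation}

\begin{theorem}\label{thm:stable}
Under Assumption~\ref{as:sep}, the following hold for all $\eta>0$ and $b\ge1$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Entrance.} For each $\delta\in(0,1)$, some deterministic $t_{\rm in}\le\tau(0,\delta)$ has $\Prob(W_{t_{\rm in}}\in\St)\ge1-\delta$.
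\item \textbf{Last iterate.} For $0\le s<t$ and $\theta=\gamma^2\eta(t-s)$,
\[
\E\big[L(W_t)\,\mathbf 1\{W_s,\dots,W_{t-1}\in\St\}\,\big|\,\F_s\big]
\le\frac1{1/L(W_s)+\theta/4}\le\frac{8L(W_s)+4\ln^2\theta}{7\theta}.
\]
\end{enumerate}
\end{theorem}

This recovers Theorem~2.3 of \citet{source}. Their bound on the entrance time is at least $\tau(0,\delta)$, as we check in Appendix~\ref{app:stable}. Their last-iterate bound is the rightmost expression above, with the exponential loss $F\ge L$ in place of $L$. The indicator expresses their hypothesis that the iterates stay in $\St$, and it can be dropped when that hypothesis holds almost surely.

\subsection{Stabilization of SGD}

The proof of Theorem~\ref{thm:main} applies to every sequence of minibatches, so its conclusions survive conditioning on the past. We therefore do not have to restart the analysis when the iterates leave $\St$.

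\begin{theorem}[Stabilization]\label{thm:stab}
Under Assumption~\ref{as:sep}, the following hold for all $\eta>0$ and $b\ge1$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Staying stable.} If $L(W_t)\le\tilde L/5$, then $W_{t+1}\in\St$ for every minibatch.
\item \textbf{Return.} Let $\delta\in(0,1)$. Given any history that leaves $\St$ at time $t_{\rm out}$, the iterates revisit $\St$ within $\tau(t_{\rm out},\delta)=\tilde{\mathcal O}\big((\sqrt K+\omega)/(\gamma^2\eta\delta\tilde L)\big)$ steps with conditional probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Part 2 sharpens the return time in Theorem~2.4 of \citet{source}. That theorem also gives an exit probability that is exponentially small as $L(W_t)\to0$, and part 1 shows that it is eventually zero. We do not reprove their explicit Bernstein estimate in the range $\tilde L/5<L(W_t)\le\tilde L$.

\section{Edge of Stability for Two-Layer Neural Networks}

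The proof of Theorem~\ref{thm:main} evaluates the loss only at the current iterate, and it carries over to a nonconvex model. Consider
\[
f(W;x)=\frac1m\sum_{\nu=1}^m a_\nu\,\phi\big(W^{(\nu)\top}x\big),\qquad W^{(\nu)}\in\R^{d\times K},
\]
where the signs $a_\nu\in\{\pm1\}$ are fixed and $\phi$ acts on each coordinate. SGD is run on $W=(W^{(\nu)})_{\nu\le m}$ with stepsize $m\eta$. We use the activation conditions of \citet{source}.

\begin{assumption}[Activation]\label{as:act}
The derivative $\phi'$ is $\beta$-Lipschitz and takes values in $[\alpha,1]$, where $\tilde\gamma:=\alpha\gamma-(1-\alpha)>0$. Moreover, $|\phi(z)-z\phi'(z)|\le\kappa$ for all $z\in\R$.
\end{assumption}

Put $\tilde\omega=\eta+2\kappa+\tilde\gamma\|W_0\|/\sqrt m$.

\begin{theorem}\label{thm:nn}
Under Assumptions~\ref{as:sep} and~\ref{as:act}, take any $\eta>0$, $b\ge1$, $t\ge1$ and $W_0$. Then \eqref{eq:path} holds for the network with $(\tilde\gamma,\tilde\omega)$ in place of $(\gamma,\omega)$. Consequently,
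\[
\min_{0\le k<t}\E[L(W_k)]\le
\frac{K-1+4\ln^2(\tilde\gamma^2\eta t)+16\kappa^2+2\eta^2+\tilde\gamma^2\|W_0\|^2/m}{\tilde\gamma^2\eta t}.
\]
\end{theorem}

This is Theorem~3.3 of \citet{source}, again without the factor $(1+1/b)^2$.

\subsection{The Stable Regime and Stabilization}

Let $\tilde\rho$ be $\rho$ with $\tilde\gamma$ in place of $\gamma$. Their threshold for the network is
\[
\tilde L_{\rm NN}=\min\Big\{\frac1{16\eta(1+\beta)\tilde\rho},\ \frac1{\sqrt2\,n\eta},\ \frac1{2ne^{\kappa+2}}\Big\}.
\]

\begin{theorem}\label{thm:nnstab}
Under Assumptions~\ref{as:sep} and~\ref{as:act}, Theorems~\ref{thm:stable} and~\ref{thm:stab} hold for the network with $(\tilde\gamma,\tilde\omega,\tilde L_{\rm NN})$ in place of $(\gamma,\omega,\tilde L)$.
\end{theorem}

This recovers their Theorems~3.4 and~3.5 in the same sense as in the linear case.

\section{Conclusion}

The convergence of SGD with an arbitrary stepsize on separable data follows from an estimate for one perceptron step and Jensen's inequality. Estimating before averaging over the labels removes the lemmas about the gradient, and it treats linear models and two-layer networks alike.

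\subsection*{AI use statement}
The text and proofs of this paper were produced by an AI system.

\appendix
\section*{Supplemental Material}

\section{Additional Related Work}\label{app:related}

\paragraph{Large-stepsize methods for logistic and cross-entropy losses.}
The split comparator of \citet{wu} is also used by \citet{cai}, \citet{bao} and \citet{gong}. It can be applied directly to the realized minibatch losses, which gives a pathwise bound and avoids the variance lemma of \citet{source}. We regard that version as the simplest earlier proof of Theorem~\ref{thm:main}. It still needs the first three rows of Table~\ref{tab:compare}. Our reference point $U$ corresponds to the sum of its two comparators.

\paragraph{Perceptron arguments.}
\citet{tyurin} relates GD with very large stepsizes to a batch perceptron. The closest work in this direction is \citet{musat}, who analyze full-batch multiclass GD without a comparator by following \citet{novikoff}. They also write differences of logits through log-probabilities (their Lemma~4.4), but discard the loss term. Their argument keeps the gradient-norm and alignment lemmas, adds two entropy estimates, and bounds the cumulative mass on the wrong labels. Our use of $\ln z\le z-1$ is the textbook proof of Gibbs' inequality. It does the work done by entropy in their argument and by convexity in that of \citet{wu}.

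\paragraph{The stable regime.}
Here we mostly shorten known arguments. The first half of Lemma~\ref{lem:visit} is the perceptron argument of \citet{wu} for the transition time. Lemma~\ref{lem:descent} follows the descent lemma of \citet{source}, whose second-moment bound adapts \citet{nacson}. Stable-phase rates without logarithms appear in \citet{cai}, in the network case of \citet{source}, and in \citet{follow}. The last paper also proves permanent stability and acceleration for SGD, which we do not address.

\section{Proofs for Cross-entropy Loss}

\subsection{Proof for the EoS Regime}\label{app:eos}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
U=\frac{\eta+|\ln T|}{\gamma}\,W_*,\qquad \Phi(W)=\frac{\|W-U\|^2}{2\eta}.
\]
Fix $W$ and a sample $(x,y)$. Write $p=\operatorname{softmax}(W^\top x)$, $\ell=-\ln p_y$ and $A_j=x(e_y-e_j)^\top$. Then
\[
-\nabla\ell=x(e_y-p)^\top=\sum_jp_jA_j,\qquad \ip W{A_j}=\ln\frac{p_y}{p_j}.
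\]
Set $r_y=1$, and $r_j=1/T$ for $j\ne y$. We have $A_y=0$, while for $j\ne y$ Assumption~\ref{as:sep} gives $\|A_j\|^2\le2$ and $\ip U{A_j}\ge\eta+\ln T$. Hence, for every label $j$,
\begin{equation}
\boxed{\ \Phi(W+\eta A_j)-\Phi(W)=\ip{W-U}{A_j}+\frac\eta2\|A_j\|^2
\le\ln\frac{p_y\,r_j}{p_j}\le-\ell+\frac{r_j}{p_j}-1.\ }
\label{eq:key}
\end{equation}
The mean of the right side over $j\sim p$ is $-\ell+(K-1)/T$. The iterate $W_{k+1}$ is the mean of the points $W_k+\eta A_j$ over the samples of $\B_k$ and over $j\sim p$. Since $\Phi$ is convex,
\[
\Phi(W_{k+1})-\Phi(W_k)\le-L_{\B_k}(W_k)+\frac{K-1}T .
\]
Sum over $k<t$ and use $\gamma\|W_0-U\|\le\omega+|\ln T|$ to get
\begin{equation}
\Phi(W_t)+\sum_{k=0}^{t-1}L_{\B_k}(W_k)\le\frac{K-1+\frac12(\omega+|\ln T|)^2}{\gamma^2\eta}.
\label{eq:sum}
\end{equation}
Dropping $\Phi(W_t)\ge0$ and dividing by $t$ gives \eqref{eq:path}. The bound on the best iterate follows because $\E[L_{\B_k}(W_k)]=\E[L(W_k)]$. For \eqref{eq:main}, use $\frac12(\eta+|\ln T|)^2\le\eta^2+\ln^2T$.
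\end{proof}

\subsection{Notation for the Stable Regime}\label{app:notation}

We phrase the remaining proofs so that they also apply to the network. Let $\mu_{ij}=f(W;x_i)_{y_i}-f(W;x_i)_j$ and $A_{ij}=\nabla\mu_{ij}$, and let $p_{ij}$ be the softmax probabilities. For any differentiable model,
\begin{equation}
\ell_i=\ln\sum_je^{-\mu_{ij}},\qquad p_{ij}=e^{-\mu_{ij}-\ell_i},\qquad -\nabla\ell_i=\sum_{j\ne y_i}p_{ij}A_{ij}.
\label{eq:mix}
\end{equation}
Apart from \eqref{eq:sum} and the bound on $\|W_0-U\|$ preceding it, we use only the following facts, for $j\ne y_i$:
\begin{gather}
\|A_{ij}\|\le\sqrt2,\qquad \ip{A_{ij}}{W_*}\ge\gamma,\qquad A_{ij}\text{ is $\beta$-Lipschitz in }W,\label{eq:model}\\
16\eta(1+\beta)\rho\tilde L\le1,\qquad \sqrt2\,n\eta\tilde L\le1,\qquad n\tilde L\le1.\label{eq:thresh}
\end{gather}
For the linear model they hold with $\beta=0$.

Let $q_i=\sum_{j\ne y_i}p_{ij}=1-e^{-\ell_i}$, and let $G$ and $G_\B$ be its means over $[n]$ and over $\B$. Then
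\begin{equation}
\|\nabla\ell_i\|\le\sqrt2\,q_i,\qquad -\ip{\nabla\ell_i}{W_*}\ge\gamma q_i,\qquad
\tfrac35\min\{L,1/n\}\le G\le L.
\label{eq:G}
\end{equation}
The first two bounds follow from \eqref{eq:mix} and \eqref{eq:model}. The last follows by summing $\frac35\min\{\ell_i,1\}\le q_i\le\ell_i$.

\subsection{Preparatory Lemmas}

\begin{lemma}\label{lem:visit}
For all $s\ge0$ and $\delta\in(0,1)$, we have $\min_{s\le k\le s+\tau(s,\delta)}\Prob(W_k\notin\St\mid\F_s)\le\delta$.
\end{lemma}

\begin{proof}
Take $t=s+\lceil\tau(s,\delta)\rceil$, and write $T=\gamma^2\eta t$, $\theta=\gamma^2\eta(t-s)$ and $\varepsilon=\delta\tilde L$. By \eqref{eq:tau}, $T\ge\theta\ge1$. Along every path, \eqref{eq:G} and \eqref{eq:sum} give
\[
\eta\gamma\sum_{k<t}G_{\B_k}(W_k)\le\ip{W_t-W_0}{W_*}\le\|W_t-U\|+\|W_0-U\|
\le\frac{\sqrt{2(K-1)}+2(\omega+\ln T)}\gamma .
\]
Discard the terms with $k<s$ and take the expectation given $\F_s$. Since $G\ge\tilde L/2$ outside $\St$ by \eqref{eq:G},
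\[
\frac1{t-s}\sum_{k=s}^{t-1}\Prob(W_k\notin\St\mid\F_s)\le\frac{3\sqrt{K-1}+4\omega+4\ln T}{\theta\tilde L}.
\]
From $T\le(1+\gamma^2\eta s)\theta$ we get $\ln T\le\ln\big(8(1+\gamma^2\eta s)/\varepsilon\big)+\varepsilon\theta/8$. By \eqref{eq:tau}, the numerator is therefore at most $\varepsilon\theta/2+\varepsilon\theta/2$. The average is thus at most $\delta$, and so is one of its terms.
\end{proof}

\begin{lemma}\label{lem:descent}
If $W_k\in\St$, then $L(W_{k+1})\le5L(W_k)$ for every minibatch, and
\[
\E[L(W_{k+1})\mid\F_k]\le L(W_k)-\tfrac14\gamma^2\eta\,L(W_k)^2 .
\]
\end{lemma}

\begin{proof}
Quantities without an argument are evaluated at $W_k$. The step $D=W_{k+1}-W_k$ has $\|D\|\le\sqrt2\,\eta nL\le1$. By \eqref{eq:model}, the numbers $u_{ij}=\mu_{ij}-\mu_{ij}(W_{k+1})$ satisfy
\[
|u_{ij}|\le\sqrt2\|D\|\le\sqrt2,\qquad u_{ij}\le-\ip{A_{ij}}D+\tfrac\beta2\|D\|^2 .
\]
By \eqref{eq:mix} and $\ln z\le z-1$,
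\[
\ell_i(W_{k+1})-\ell_i=\ln\sum_jp_{ij}e^{u_{ij}}\le\sum_{j\ne y_i}p_{ij}(e^{u_{ij}}-1).
\]
This is at most $(e^{\sqrt2}-1)q_i\le4\ell_i$, which proves the first claim.

For the second claim, use $e^u-1\le u+u^2$ for $|u|\le\sqrt2$ and average over $i$:
\[
L(W_{k+1})-L\le\ip{\nabla L}D+2(1+\beta)L\|D\|^2 .
\]
We have $\E[D\mid\F_k]=-\eta\nabla L$, and $\|\nabla L\|\ge\gamma G$ by \eqref{eq:G}. The variance of a batch mean is at most $1/b$ times the second moment of one term, so
\[
\eta^{-2}\,\E[\|D\|^2\mid\F_k]\le\|\nabla L\|^2+\frac2{bn}\sum_iq_i^2\le\|\nabla L\|^2+\frac{2n}bG^2\le\rho\|\nabla L\|^2 .
\]
By \eqref{eq:thresh}, the expected decrease of the loss is at least $\frac78\eta\|\nabla L\|^2\ge\frac78\eta\gamma^2(\frac35L)^2\ge\frac14\gamma^2\eta L^2$.
\end{proof}

\subsection{Proofs for the Stable Regime}\label{app:stable}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Part 1 is Lemma~\ref{lem:visit} with $s=0$.

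For part 2, let $h=\gamma^2\eta/4$ and $Z_k=L(W_k)\mathbf 1\{W_s,\dots,W_{k-1}\in\St\}$, so that $Z_s=L(W_s)$. On $[0,\infty)$, the function $\psi(z)=z/(1+hz)$ is nonnegative, increasing, concave and at least $z-hz^2$. Lemma~\ref{lem:descent} gives $\E[Z_{k+1}\mid\F_k]\le\psi(Z_k)$. By Jensen's inequality, $\E[Z_{k+1}\mid\F_s]\le\psi(\E[Z_k\mid\F_s])$. Applying $\psi$ adds $h$ to $1/z$, so $t-s$ iterations give the first bound.

The second bound follows from the Cauchy--Schwarz inequality:
\[
\big(8L(W_s)+4\ln^2\theta\big)\Big(\frac1{L(W_s)}+\frac\theta4\Big)\ge\theta\big(\sqrt{8/\theta}+|\ln\theta|\big)^2\ge7\theta,
\]
since $\sqrt{8/\theta}+\ln\theta$ has minimum $2+\ln2>\sqrt7$, attained at $\theta=2$.
\end{proof}

\paragraph{Comparison of entrance times.}
For $W_0=0$, the bound of \citet{source} is $\max\{X,Y\}/(\gamma^2\eta\delta\tilde L)$, where
\[
X=8\big(K-1+2\eta(2+1/b)\big),\qquad Y=32\ln\frac{32}{\eta\delta\tilde L}.
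\]
Since $\ln\eta\le\eta$, the bracket in \eqref{eq:tau} at $s=0$ is at most $6(K-1)+16\eta+Y/4\le\frac34X+\frac14Y$. Thus $\tau(0,\delta)$ is no larger than their bound. For the network, $X$ gains $32\kappa$ and the bracket gains $16\kappa$, so the comparison still holds.

\subsection{Proofs for the Stabilization Mechanism}\label{app:stab}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Part 1 follows from the first claim of Lemma~\ref{lem:descent}. For part 2, apply Lemma~\ref{lem:visit} on each event $\{t_{\rm out}=s\}$, which belongs to $\F_s$.
\end{proof}

\section{Proofs for Two-Layer Neural Networks}

\subsection{Notation and Preparatory Lemma}

We use the variable $V=W/\sqrt m$, in which the algorithm is \eqref{SGD} with stepsize $\eta$. Define $\mu_{ij}$ and $A_{ij}$ as in Appendix~\ref{app:notation}, with gradients taken in $V$. Let $V_*$ be the unit vector with blocks $a_\nu W_*/\sqrt m$. The following computations are adapted from \citet{cai} and \citet{source}.

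\begin{lemma}\label{lem:nn}
For $j\ne y_i$, the map $V\mapsto A_{ij}$ is $\beta$-Lipschitz, and
\[
\|A_{ij}\|^2\le2,\qquad \ip{A_{ij}}{V_*}\ge\tilde\gamma,\qquad \ip{A_{ij}}V\le\mu_{ij}+2\kappa .
\]
\end{lemma}

\begin{proof}
Drop the index $i$, and let $z_\nu=\sqrt m\,V^{(\nu)\top}x$ and $z^*=W_*^\top x$. Block $\nu$ of $A_j$ is
\[
\frac{a_\nu}{\sqrt m}\,x\big(\phi'(z_{\nu y})e_y-\phi'(z_{\nu j})e_j\big)^\top .
\]
Hence $\|A_j\|^2\le2$, and $\|A_j(V)-A_j(V')\|^2\le\frac{\beta^2}m\sum_\nu\|z_\nu-z'_\nu\|^2\le\beta^2\|V-V'\|^2$. Next, $\ip{A_j}{V_*}$ is the mean over $\nu$ of
\[
\phi'(z_{\nu y})(z^*_y-z^*_j)+\big(\phi'(z_{\nu y})-\phi'(z_{\nu j})\big)z^*_j\ge\alpha\gamma-(1-\alpha),
\]
where we used $|z^*_j|\le1$. Finally, $\ip{A_j}V$ is the mean of $a_\nu\big(z_{\nu y}\phi'(z_{\nu y})-z_{\nu j}\phi'(z_{\nu j})\big)$. Replacing $z\phi'(z)$ by $\phi(z)$ changes this mean by at most $2\kappa$ and turns it into $\mu_j$.
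\end{proof}

\subsection{Proof for the EoS Regime}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
Let $T=\tilde\gamma^2\eta t$, $U=(\eta+2\kappa+|\ln T|)V_*/\tilde\gamma$ and $\Phi(V)=\|V-U\|^2/(2\eta)$. Fix a sample and drop its index. We have $A_y=0$, and for $j\ne y$ Lemma~\ref{lem:nn} gives
\[
\ip{V-U}{A_j}+\frac\eta2\|A_j\|^2\le\mu_j-\ln T=\ln\frac{p_y}{Tp_j}.
\]
So \eqref{eq:key} holds with $V$ in place of $W$. By \eqref{eq:mix}, $V_{k+1}$ is again the mean of the points $V_k+\eta A_j$. Also $\tilde\gamma\|V_0-U\|\le\tilde\omega+|\ln T|$. Averaging and summing as in Appendix~\ref{app:eos} gives \eqref{eq:sum} and \eqref{eq:path} with $(\tilde\gamma,\tilde\omega)$. Take expectations, and apply $(u+v)^2\le2u^2+2v^2$ three times:
\[
\tfrac12(\tilde\omega+|\ln T|)^2\le\frac{\tilde\gamma^2\|W_0\|^2}m+2\eta^2+16\kappa^2+4\ln^2T.\qedhere
\]
\end{proof}

\subsection{Proof for the Stable Regime and Stabilization}

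\begin{proof}[Proof of Theorem~\ref{thm:nnstab}]
Replace $(W,W_*,\gamma,\omega,\rho,\tilde L)$ by $(V,V_*,\tilde\gamma,\tilde\omega,\tilde\rho,\tilde L_{\rm NN})$. The preceding proof gives \eqref{eq:sum} and the bound on the initial distance. Lemma~\ref{lem:nn} gives \eqref{eq:model}, and the definition of $\tilde L_{\rm NN}$ gives \eqref{eq:thresh}. These are the only properties of the model used in Appendices~\ref{app:notation}--\ref{app:stab}.
\end{proof}

\end{document}
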